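# The round complexity of nearly feasible economic dispatch over weight-balanced digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract—We determine, up to constant factors, the worst-case number of communication rounds needed for economic dispatch over a strongly connected, weight-balanced digraph. Generators with smooth, strongly convex costs start from a feasible allocation and must reduce the optimality gap by a factor $\varepsilon$. They may exceed their limits by $\delta$ and miss the load by $\eta$ per unit. For digraphs with at most $n$ vertices and condition number at most $\chi$, the answer is**

$$\Theta\Big(\chi\,\min\Big\{\frac1\delta\ln\frac1\varepsilon,\ \ln\frac1{\eta\varepsilon},\ \ln n\Big\}\Big),$$

**provided the tolerances are small, $\chi\ge84$, and $n\ge\chi^2$ is large. The lower bound applies to randomized algorithms that know the graph and the load and have unlimited memory and message size. It holds for generators with identical limits and quadratic costs of equal curvature. The first term is attained by the discretized Laplacian-gradient dynamics with a quadratic penalty. Among algorithms that meet the load exactly, its size-independent rate can therefore be improved only by a constant factor. Over undirected graphs, the dependence on $1/\delta$ drops from linear to at most logarithmic.**

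## I. Introduction

A dispatch algorithm that may be interrupted has to control two kinds of constraints while it runs: generation must match the load, and each unit must stay within its limits. Cherukuri and Cortés [1] showed that, in continuous time, both can be enforced exactly over any strongly connected, weight-balanced digraph. Their dynamics is discontinuous and uses instantaneous transmission.

When each hop takes one round, the natural implementation smooths the penalty and takes small steps. It exceeds the limits by some $\delta$ and slows down by a factor $1/\delta$. One might blame this loss on the discretization. In a well-connected network the number of units within reach grows exponentially, so about $\ln(1/\delta)$ hops reach enough units to absorb a local imbalance. We show that this reasoning fails when links are one-way, whatever the algorithm.

*Literature review:* Load-preserving gradient iterations go back to the center-free algorithms [2], [3]. The work [1] gives an exponential rate on weight-balanced digraphs when there are no generator limits, and handles the limits through an exact penalty. The recent work [4] combines a Laplacian-gradient scheme with a quadratic penalty and asks for a sharper account of the trade-off among constraint violation, penalty weight, and step size. The method in [5] keeps every iterate feasible, but works over undirected graphs. Consensus-based methods such as [6] estimate a common price and meet the load asymptotically.

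For first-order methods that obey a linear-span condition on undirected graphs, the optimal dependence on the network and the accuracy is $\sqrt\chi\ln(1/\varepsilon)$, both for consensus optimization [7] and for coupled affine constraints [8]. A factor $\chi\ln(n/\chi)$ appears in the lower bound of [9] for consensus optimization over time-varying graphs. These bounds restrict what agents may transmit and do not involve the violation of local limits. We know of no earlier lower bound that relates this violation to the number of rounds.

Our proof draws on three existing ideas. Locality arguments on graphs of large girth go back to [10]. Expanders with inserted delay gadgets are used in [9], which credits the idea to [11]. Turning a global conservation law into local identities by telescoping is standard for cellular automata [12], [13].

*Statement of contributions:* Our main contribution is the lower bound in Theorem 5.5. It shows that, in the parameter range stated there, no algorithm improves by more than a constant factor on the best of three strategies: the penalized Laplacian-gradient iteration, price averaging, and collecting all the data. In particular, a violation of $1/\ln n$ at every unit and a total load mismatch of $\sqrt n$ do not make the problem easier, in order of magnitude, than solving it exactly. The key step is Lemma 5.3. It shows that an algorithm that nearly conserves power on a locally tree-like digraph also obeys a one-dimensional conservation law, in which volume growth does not help.

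Our second contribution concerns the dynamics in [1]. We show that the size-independent rate of the Laplacian-nonsmooth-gradient dynamics has no round-based counterpart. Without generator limits, we show that the size-independent rate of the center-free iteration is optimal among load-preserving algorithms that keep marginal costs within their initial bound. Our third contribution is an algorithm for undirected graphs that meets the load exactly in $O(\chi\ln(1/(\delta\varepsilon)))$ rounds.

*Organization:* Sections II and III set up the tools and the model. Section IV proves the upper bounds and Section V the lower bound. Section VI derives the consequences, and Section VII concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. We use the convention $1/0=\infty$. A differentiable function on $\mathbb R$ has *curvature in $[1,\kappa]$* if all difference quotients of its derivative lie in $[1,\kappa]$.

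### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E,\mathsf A)$ be a strongly connected, weight-balanced digraph with Laplacian $\mathsf L=\mathsf D_{\rm out}-\mathsf A$. As in [1], an edge $(i,j)$ means that $i$ receives information from $j$. We let $\operatorname{dist}(i,j)$ be the number of edges in a shortest directed path from $i$ to $j$. With $d_{\max}$ the largest weighted out-degree, the *condition number* is

$$\chi(\mathcal G)=\frac{2d_{\max}}{\lambda_2(\mathsf L+\mathsf L^\top)} .$$

It does not change when the weights are rescaled. Outside Section V we scale them so that $d_{\max}=1$. If $\chi(\mathcal G)\le\chi$, then weight balance and the Cauchy–Schwarz inequality give

$$\|\mathsf Lz\|^2\le\sum_{i,j}a_{ij}(z_i-z_j)^2=2z^\top\mathsf Lz,\qquad z^\top\mathsf Lz\ge\frac1\chi\|\Pi z\|^2. \tag{1}$$

*Lemma 2.1: (Mixing and diameter):* The matrix $W=(I-\mathsf L/2)^m$ is doubly stochastic, and $W_{ij}>0$ only if $\operatorname{dist}(i,j)\le m$. For $z\perp\mathbf 1$ we have $\|Wz\|\le\beta_m\|z\|$, where $\beta_m=e^{-m/(4\chi)}$. The diameter of $\mathcal G$ is at most $4\chi\ln|\mathcal V|+1$.

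*Proof:* The first two claims are immediate. For $z\perp\mathbf 1$, (1) gives

$$\|(I-\mathsf L/2)z\|^2\le\|z\|^2-\tfrac12z^\top\mathsf Lz\le\big(1-\tfrac1{2\chi}\big)\|z\|^2 ,$$

which proves the third. Consequently $W_{ij}\ge1/|\mathcal V|-\beta_m$, and this is positive once $m>4\chi\ln|\mathcal V|$. ■

### B. Expanders of large girth

We use the following result of [14]. For every large prime $r\equiv1\pmod 4$, there is a connected, simple, 6-regular graph with $r(r^2-1)$ or $r(r^2-1)/2$ vertices, girth at least $2\log_5r$, and second largest adjacency eigenvalue at most $2\sqrt5$.

Such primes exist in $[x/2,x]$ for all large $x$. Orienting the graph along an Euler tour and using $6-2\sqrt5>3/2$ gives the next statement.

*Lemma 2.2: (Base digraph):* For every sufficiently large $N_0$ there is a strongly connected digraph $\mathcal H$ on $N\in[N_0/20,N_0]$ vertices, with all in- and out-degrees equal to 3, whose underlying undirected graph has girth at least $0.4\ln N$ and which satisfies

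$$\sum_{(v,u)\in\mathcal H}(x_v-x_u)^2\ge\tfrac32\|\Pi x\|^2\qquad\text{for all }x\in\mathbb R^N .$$

### C. Strong convexity

Let $g$ be 1-strongly convex, with minimizer $P^\circ$ and minimum $g^\circ$ on a hyperplane $\{\mathbf 1^\top P=P_l\}$. For $P$ on this hyperplane and $\zeta\in\partial g(P)$, we have the standard inequalities

$$\tfrac12\|P-P^\circ\|^2\le g(P)-g^\circ\le\tfrac12\|\Pi\zeta\|^2. \tag{2}$$

## III. Problem statement

Each vertex of $\mathcal G$ is a generator. The economic dispatch (ED) problem is

$$\text{minimize } f(P)=\sum_{i\in\mathcal V}f_i(P_i)\quad\text{subject to}\quad\mathbf 1^\top P=P_l,\quad P^m\le P\le P^M. \tag{3}$$

We denote its optimal value by $f^*$. Omitting the box constraints gives the relaxed (rED) problem. The network starts from a feasible allocation $P^0$, and the *data* of unit $i$ is $(f_i,P_i^m,P_i^M,P_i^0)$.

We fix a constant $K\ge1$ and choose the units of power and cost so that, for every $i$:

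- $P_i^M-P_i^m\le1$;
- $f_i:\mathbb R\to\mathbb R$ has curvature in $[1,K]$;
- $|\nabla f_i|\le K$ on $[P_i^m,P_i^M]$.

A *$T$-round algorithm* on $\mathcal G$ assigns to each unit $i$ an output $P_i$. This output is an arbitrary function of $i$, $\mathcal G$, $P_l$, $K$, the tolerances below, and the data of the units $j$ with $\operatorname{dist}(i,j)\le T$. The definition covers every protocol in which information travels one edge per round.

For $\delta,\eta\in[0,1]$ and $\varepsilon\in(0,1)$, an allocation $P$ is a *$(\delta,\eta,\varepsilon)$-solution* if

$$P^m-\delta\mathbf 1\le P\le P^M+\delta\mathbf 1, \tag{4a}$$

$$|\mathbf 1^\top P-P_l|\le\eta|\mathcal V|, \tag{4b}$$

$$f(P)-f^*\le\varepsilon\,(f(P^0)-f^*). \tag{4c}$$

An anytime algorithm in the sense of [1] satisfies (4a) and (4b) with $\delta=\eta=0$ at every round. Condition (4c) is the form of the cost estimate in the proof of [1, Proposition 4.3]. Since it reads $f(P)\le(1-\varepsilon)f^*+\varepsilon f(P^0)$, it follows whenever

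$$f(P)-E\le\varepsilon\,(f(P^0)-E)\quad\text{for some }E\le f^*. \tag{5}$$

Let $T^*(n,\chi,\delta,\eta,\varepsilon)$ be the least $T$ such that every strongly connected, weight-balanced digraph with $|\mathcal V|\le n$ and $\chi(\mathcal G)\le\chi$ admits a $T$-round algorithm that returns a $(\delta,\eta,\varepsilon)$-solution on every instance. Our goal is to determine $T^*$.

*Remark 3.1: (Randomized algorithms):* Suppose the units share a random seed that is independent of the data. Each expected output depends only on the data within distance $T$, and the conditions (4) are convex in $P$. If they hold in expectation, then the expected outputs form a deterministic algorithm that satisfies them. Our lower bound thus covers randomized algorithms. •

## IV. Distributed algorithmic solutions

By Lemma 2.1, every unit can learn all the data and solve (3) exactly within $4\chi\ln|\mathcal V|+1$ rounds. This section gives two algorithms whose running time does not depend on $|\mathcal V|$. Both are variants of known methods.

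### A. Penalized Laplacian-gradient iteration

Let $g(P)=\sum_ig_i(P_i)$, where each $g_i$ has curvature in $[1,\kappa]$. Consider the center-free iteration [3], which is the Euler discretization of the Laplacian-gradient dynamics of [1]:

$$P(t+1)=P(t)-\frac1{2\kappa}\mathsf L\nabla g(P(t)),\qquad P(0)=P^0. \tag{6}$$

*Lemma 4.1: (Rate and range of marginal costs):* The iteration (6) preserves $\mathbf 1^\top P$, does not increase $\|\nabla g(P)\|_\infty$, and satisfies

$$g(P(t+1))-g^\circ\le\Big(1-\frac1{2\kappa\chi}\Big)\big(g(P(t))-g^\circ\big).$$

*Proof:* The load is preserved because $\mathbf 1^\top\mathsf L=0$. Let $\zeta=\nabla g(P(t))$. The next marginal cost of unit $i$ is $\zeta_i-\frac{s_i}{2\kappa}(\mathsf L\zeta)_i$ for some $s_i\in[1,\kappa]$, which is a convex combination of the entries of $\zeta$. Finally, by (1),

$$g(P(t+1))-g(P(t))\le-\frac{\zeta^\top\mathsf L\zeta}{2\kappa}+\frac{\|\mathsf L\zeta\|^2}{8\kappa}\le-\frac{\|\Pi\zeta\|^2}{4\kappa\chi},$$

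and (2) gives the rate. ■

For $\delta\in(0,1]$, let $b_i(x)$ be the distance from $x$ to $[P_i^m,P_i^M]$, and set

$$g_i(x)=f_i(x)+\frac K\delta\,b_i(x)^2,\qquad\kappa=\frac{3K}\delta. \tag{7}$$

Then $g_i$ has curvature in $[1,\kappa]$. Also $g\ge f$, with equality on the box, so $g^\circ\le f^*$. For $x>P_i^M$ we have $\nabla g_i(x)\ge-K+2Kb_i(x)/\delta$, and a symmetric bound holds for $x<P_i^m$. Hence

$$|\nabla g_i(x)|\le K\ \Longrightarrow\ b_i(x)\le\delta. \tag{8}$$

*Proposition 4.2: (Exact load):* With the choice (7), every iterate of (6) meets the load and satisfies (4a). It is a $(\delta,0,\varepsilon)$-solution once $t\ge6K\chi\delta^{-1}\ln(1/\varepsilon)$.

*Proof:* Since $\|\nabla g(P^0)\|_\infty\le K$, the first claim follows from Lemma 4.1 and (8). The rate in Lemma 4.1 gives (5) with $E=g^\circ$. ■

### B. Price averaging

Let $x_j(\mu)$ minimize $f_j(x)-\mu x$ over $[P_j^m,P_j^M]$. This supply curve is nondecreasing and 1-Lipschitz. For $\eta\in(0,1]$, put $\gamma=\eta/(2K)$ and $s_j(\mu)=x_j(\mu)+\gamma\mu$. With $W$ as in Lemma 2.1, unit $i$ computes the unique $\mu_i$ such that

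$$\sum_jW_{ij}\big(s_j(\mu_i)-P_j^0\big)=0, \tag{9}$$

and outputs $P_i=x_i(\mu_i)$. This takes $m$ rounds.

*Proposition 4.3: (Exact limits):* If $m\ge4\chi\ln\big(12K^2/(\eta^2\varepsilon)\big)$, the output is a $(0,\eta,\varepsilon)$-solution.

*Proof:* The box constraints hold by construction. Write $\nu=|\mathcal V|$ and note that $\beta_m\le\varepsilon\gamma^2/3$. Let $\bar\mu$ solve $\sum_js_j(\bar\mu)=P_l$. Since $x_j(K)=P_j^M$ and $x_j(-K)=P_j^m$, we have $|\bar\mu|\le K$.

Set $\bar x=x(\bar\mu)$, $z=P^0-s(\bar\mu)$, and $e_i=\mu_i-\bar\mu$. Then $z\perp\mathbf 1$ and $\|z\|_\infty\le2$. Each $s_j$ has slope at least $\gamma$, so (9) gives $|e_i|\le|(Wz)_i|/\gamma$. Thus $\|e\|\le\beta_m\|z\|/\gamma$, and

$$|\mathbf 1^\top P-P_l|\le\sqrt\nu\,\|e\|+\nu\gamma|\bar\mu|\le\nu\,(2\beta_m/\gamma+\eta/2)\le\eta\nu .$$

For the cost, let $E=f(\bar x)+\nu\gamma\bar\mu^2/2$. Every feasible $Q$ satisfies $\mathbf 1^\top(Q-\bar x)=\nu\gamma\bar\mu$. Strong convexity and the definition of $\bar x$ then give

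$$f(Q)-E\ge\tfrac12\big(\nu\gamma\bar\mu^2+\|Q-\bar x\|^2\big).$$

Hence $E\le f^*$. Taking $Q=P^0$ and using $\gamma\le1$ also gives $\|z\|^2\le4(f(P^0)-E)$. By the definition of $x_i(\mu_i)$,

$$f_i(P_i)-f_i(\bar x_i)\le\mu_i(P_i-\bar x_i)\le(|\bar\mu|+|e_i|)\,|e_i|\le\frac{\gamma\bar\mu^2}2+\frac{3e_i^2}{2\gamma}.$$

Summing over $i$ yields $f(P)-E\le6\beta_m^2\gamma^{-3}(f(P^0)-E)$, which implies (5). ■

## V. A lower bound for all distributed algorithms

We first construct the network and the instances. We then derive a conservation law across layers and combine it with the accuracy requirement.

### A. The network

Take $\mathcal H$ from Lemma 2.2 and an integer $\tau\ge2$. The digraph $\mathcal G_\tau$ replaces each vertex $v$ of $\mathcal H$ with a *block* of units $(v,1),\dots,(v,\tau)$. It has four families of edges, and the weights of coinciding edges are added:

1. from $(v,s)$ to $(v,s+1)$, with weight $2$, for $s<\tau$;
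2. from $(v,s)$ to $(v,1)$, with weight $1/\tau$, for $s>1$;
3. from $(v,\tau)$ to $(v,s)$, with weight $1/\tau$, for $s<\tau$;
4. from $(v,\tau)$ to $(u,1)$, with weight $1/3$, for each edge $(v,u)$ of $\mathcal H$.

Families 2 and 3 improve the condition number without shortening the passage through a block.

*Lemma 5.1: (Condition number and delay):* The digraph $\mathcal G_\tau$ is strongly connected and weight-balanced, and $\chi(\mathcal G_\tau)\le42\tau$. A directed path that starts in block $v$ and has at most $R\tau$ edges ends in a block $u$ with $\operatorname{dist}_{\mathcal H}(v,u)\le R$.

*Proof:* Strong connectivity is inherited from $\mathcal H$. The units $(v,1)$ and $(v,\tau)$ have in- and out-degree $2$, and all others have in- and out-degree $2+1/\tau$. Between two consecutive edges of family 4, a path uses at least $\tau-1$ edges of family 1. A path with $j\ge1$ edges of family 4 therefore has length at least $(j-1)\tau+1$. This proves the last claim.

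Given $z$, let $\bar z_v$ be its mean on block $v$, and let $V_v=\sum_s(z_{v,s}-\bar z_v)^2$. Write $Q=2z^\top\mathsf Lz=\sum a_{ij}(z_i-z_j)^2$, and let $Q_k$ be the contribution of family $k$. Then

$$Q_2=\sum_v\Big(\frac{V_v}\tau+(\bar z_v-z_{v,1})^2\Big),\qquad Q_3=\sum_v\Big(\frac{V_v}\tau+(\bar z_v-z_{v,\tau})^2\Big).$$

For an edge $(v,u)$ of $\mathcal H$,

$$(\bar z_v-\bar z_u)^2\le3\big[(\bar z_v-z_{v,\tau})^2+(z_{v,\tau}-z_{u,1})^2+(z_{u,1}-\bar z_u)^2\big].$$

The right-hand sides sum to at most $9(Q_3+Q_4+Q_2)\le9Q$. By Lemma 2.2, $\|\Pi\bar z\|^2\le6Q$. Therefore

$$\|\Pi z\|^2=\sum_vV_v+\tau\|\Pi\bar z\|^2\le7\tau Q .$$

Thus $\lambda_2(\mathsf L+\mathsf L^\top)\ge1/(7\tau)$. Since $d_{\max}\le3$, we get $\chi(\mathcal G_\tau)\le42\tau$. ■

### B. The instances

A *block instance* assigns a pair $(p_v,q_v)\in\{0,\frac12,1\}^2$ to each vertex of $\mathcal H$, subject to $\sum_vp_v=N/2$. Every unit in block $v$ has limits $[0,1]$, initial power $p_v$, and cost $\frac12(x-q_v)^2$. These instances satisfy the assumptions of Section III with $K=1$. All of them have the same load, equal to half of the total capacity.

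Any assignment of pairs to a set of at most $N/2$ vertices extends to a block instance. For each assigned pair $(p,q)$, give $(1-p,1-q)$ to a distinct unassigned vertex, and give $(\frac12,\frac12)$ to all remaining vertices. We call this a *mirror completion*. It satisfies $\sum_vq_v=N/2$, so its optimal value is $f^*=0$.

From here through Proposition 5.4, fix an integer $R$ with

$$1\le R\le\tfrac1{20}\ln N, \tag{10}$$

and an $R\tau$-round algorithm on $\mathcal G_\tau$ that returns a $(\delta,\eta,\varepsilon)$-solution on every block instance. Distances now refer to $\mathcal H$. Let

$$B_v=\{u:\operatorname{dist}(v,u)\le R\}.$$

Both $B_v$ and $\{w:v\in B_w\}$ have at most $1+3+\dots+3^R\le4^R$ elements, and (10) implies $16^R\le N/4$. By Lemma 5.1, the mean output $y_v$ of block $v$ depends only on the pairs in $B_v$.

*Lemma 5.2: (Local form of the requirements):* For every assignment of pairs to $B_v$,

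$$y_v\ge-\delta,\qquad(y_v-q_v)^2\le2\varepsilon\sum_{u\in B_v}(p_u-q_u)^2 .$$

*Proof:* Run the algorithm on a mirror completion. The first bound follows from (4a). For the second, note that $f^*=0$ and $f(P^0)=\tau\sum_{u\in B_v}(p_u-q_u)^2$. By convexity, $f(P)\ge\frac\tau2(y_v-q_v)^2$. Now apply (4c). ■

### C. Conservation across layers

For a set $A$ of vertices, let $y_v(A)$ be the value of $y_v$ when the vertices in $B_v\cap A$ have the pair $(0,1)$ and those in $B_v\setminus A$ have the pair $(0,0)$. All units seen by block $v$ then start at their lower limit, and those in $A$ would prefer to run at full power.

Fix an integer $\ell\ge1$. For $1-R\le h\le\ell$, define

$$A_{v,h}=\{u\in B_v:\ 1\le h+\operatorname{dist}(v,u)\le\ell\}.$$

This places $v$ in layer $h$, places each $u\in B_v$ in layer $h+\operatorname{dist}(v,u)$, and marks layers $1,\dots,\ell$. The sets $A_{v,h}$ for different $v$ need not come from a common instance, so (4b) cannot be applied to them directly. Nevertheless, their outputs nearly cancel, with every layer receiving the same weight.

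*Lemma 5.3: (Layered conservation law):* One has

$$\sum_v\sum_{h=1-R}^{\ell}\big(y_v(A_{v,h})-y_v(\emptyset)\big)\le8\cdot256^R\,\eta\,\ell N. \tag{11}$$

*Proof:* We express the left-hand side as a sum of responses to single changes of data, and bound these using (4b).

*Step 1: local heights.* For each vertex $u$, let $Z_u$ be the union of the sets $B_v$ that contain $u$. Then $u\in Z_u$ and $|Z_u|\le16^R$. Moreover, $w\in Z_u$ if and only if $u\in Z_w$.

The set $Z_u$ lies in the undirected ball of radius $2R$ around $u$. By (10), the girth exceeds $4R+1$, so this ball induces a tree. For $w$ in the ball, let $\rho_u(w)$ be the number of forward edges minus the number of backward edges on the tree path from $u$ to $w$. Every walk from $u$ to $w$ inside the ball gives the same count. Walking backward from $u$ to $v$ and then forward to $w$ shows that

$$\rho_u(w)=\operatorname{dist}(v,w)-\operatorname{dist}(v,u)\qquad\text{whenever }u,w\in B_v. \tag{12}$$

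*Step 2: telescoping.* Fix a total order $\prec$ on the vertices. For $1\le j\le\ell$, define

$$C_{u,j}=\{w\in Z_u:\ w\prec u,\ \ 1\le j+\rho_u(w)\le\ell\},$$

$$\Gamma_{u,j}=\sum_{v:\,u\in B_v}\big(y_v(C_{u,j}\cup\{u\})-y_v(C_{u,j})\big).$$

Suppose $u\in A_{v,h}$, and let $j=h+\operatorname{dist}(v,u)$. By (12),

$$C_{u,j}\cap B_v=\{w\in A_{v,h}:w\prec u\}.$$

Inserting the elements of $A_{v,h}$ in increasing order therefore gives

$$y_v(A_{v,h})-y_v(\emptyset)=\sum_{u\in A_{v,h}}\big(y_v(C_{u,j}\cup\{u\})-y_v(C_{u,j})\big),$$

where $j=h+\operatorname{dist}(v,u)$ in each term. This relation is a bijection between the triples $(v,h,u)$ with $u\in A_{v,h}$ and the triples $(v,j,u)$ with $u\in B_v$ and $1\le j\le\ell$. Hence the left-hand side of (11) equals $\sum_{j=1}^\ell\sum_u\Gamma_{u,j}$.

*Step 3: grouping.* Each $Z_u$ meets at most $256^R$ of the sets $Z_{u'}$, itself included. Greedy coloring partitions the vertices into at most $256^R$ classes, within each of which the sets $Z_u$ are disjoint.

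Split each class greedily into groups $I$ with $\sum_{u\in I}|Z_u|\le N/2$. Since $|Z_u|\le N/4$, all groups but the last in a class have total size greater than $N/4$. Each class thus yields at most four groups, and there are at most $4\cdot256^R$ groups in all.

*Step 4: the load condition.* Fix $j$ and a group $I$. For each $u\in I$, assign $(0,1)$ to the vertices in $C_{u,j}$ and $(0,0)$ to the rest of $Z_u$. Take a mirror completion. Form a second block instance by changing $q_u$ from $0$ to $1$ for all $u\in I$ and changing nothing else.

If $B_v$ contains no vertex of $I$, block $v$ has the same output in both instances. If it contains $u\in I$, then $B_v\subset Z_u$, so it contains no other vertex of $I$. Its mean output then changes from $y_v(C_{u,j})$ to $y_v(C_{u,j}\cup\{u\})$.

The total output thus changes by $\tau\sum_{u\in I}\Gamma_{u,j}$. The two instances have the same load, so (4b) bounds this change by $2\eta N\tau$. Dividing by $\tau$ and summing over the groups and over $j$ proves (11). ■

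### D. The optimal number of rounds

*Proposition 5.4: (Trade-off among the tolerances):* Under (10), every $R\tau$-round algorithm that returns a $(\delta,\eta,\varepsilon)$-solution on all block instances satisfies

$$\sqrt{3^\ell\varepsilon}+\frac{R\delta}\ell+8\cdot256^R\,\eta\ge1\quad\text{for every integer }\ell\ge1, \tag{13}$$

$$\sqrt{4^R\varepsilon/2}+\eta\ge\tfrac12. \tag{14}$$

*Proof:* By Lemma 5.2, $y_v(\emptyset)=0$, and $y_v(A_{v,h})\ge-\delta$ for each of the $R$ values $h\le0$.

For $1\le h\le\ell$, the set $A_{v,h}$ contains $v$ and lies within distance $\ell-1$ of $v$. It therefore has fewer than $3^\ell/2$ elements, and Lemma 5.2 gives $y_v(A_{v,h})\ge1-\sqrt{3^\ell\varepsilon}$. The left-hand side of (11) is thus at least

$$N\Big(\ell\big(1-\sqrt{3^\ell\varepsilon}\big)-R\delta\Big).$$

Dividing by $N\ell$ gives (13).

For (14), consider the block instance in which every pair is $(\frac12,1)$. Lemma 5.2 gives $y_v\ge1-\sqrt{4^R\varepsilon/2}$ for all $v$. By (4b), the average of the $y_v$ is at most $\frac12+\eta$. ■

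*Theorem 5.5: (Round complexity of the ED problem):* There are an absolute constant $n_0$ and a constant $C_K$, depending only on $K$, such that the following holds. Let $\chi\ge84$, $n\ge\max\{n_0,\chi^2\}$, $\delta\in[0,1]$, $\eta\in[0,\frac14]$, and $\varepsilon\in(0,10^{-3}]$. Define

$$\Phi=\min\Big\{\frac1\delta\ln\frac1\varepsilon,\ \ln\frac1{\eta\varepsilon},\ \ln n\Big\}.$$

Then

$$\frac{\chi\Phi}{5040}\le T^*(n,\chi,\delta,\eta,\varepsilon)\le C_K\,\chi\Phi .$$

The lower bound holds on a digraph that depends only on $n$ and $\chi$, even for algorithms that are required to succeed only on block instances.

*Proof:* The upper bound follows from Propositions 4.2 and 4.3 and Lemma 2.1.

For the lower bound, let $\tau=\lfloor\chi/42\rfloor$, so that $\tau\ge2$ and $\tau\ge\chi/63$. Apply Lemma 2.2 with $N_0=n/\tau\ge42\sqrt n$. For $n_0$ large, this gives $N\ge\sqrt n\ge e^{20}$. The digraph $\mathcal G_\tau$ has at most $n$ vertices and condition number at most $\chi$.

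Suppose a $T$-round algorithm succeeds on all block instances, and let $R=\max\{1,\lceil T/\tau\rceil\}$. We claim that

$$R\ge2\qquad\text{and}\qquad R\ge\Phi/40 .$$

Both are clear if $R>\frac1{20}\ln N$. Otherwise Proposition 5.4 applies. Write $a=\ln(1/\varepsilon)\ge\ln10^3$. Since $\eta\le\frac14$, inequality (14) gives $4^R\ge1/(8\varepsilon)$. Hence

$$R\ge\frac{a-\ln8}{\ln4}\ge\frac a2>3 .$$

Now take $\ell=\lfloor\log_3(1/(9\varepsilon))\rfloor$, which is at least $a/3$. The first term of (13) is at most $\frac13$, so one of the other two is at least $\frac13$.

- If $R\delta/\ell\ge\frac13$, then $R\ge a/(9\delta)$.
- If $8\cdot256^R\eta\ge\frac13$, then $\ln(1/\eta)\le\ln24+R\ln256\le7R$. Together with $a\le2R$, this gives $R\ge\frac19\ln(1/(\eta\varepsilon))$.

This proves the claim. Finally, $T>(R-1)\tau\ge R\tau/2\ge\chi\Phi/5040$. ■

## VI. Consequences for the Laplacian dynamics and the role of one-way links

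Throughout this section, lower bounds are stated for $\chi\ge84$ and $\varepsilon\le10^{-3}$.

### A. Rates that do not depend on the network size

Set $\eta=0$ and let $n\to\infty$ in Theorem 5.5. Any round bound that depends only on $K$, $\chi$, $\delta$, and $\varepsilon$ must then be at least $\chi\ln(1/\varepsilon)/(5040\,\delta)$. Proposition 4.2 matches this up to a factor $O(K)$, using an iteration that has no auxiliary state and sends one number per edge and round.

*Remark 6.1: (Comparison with continuous time):* Let $F$ be the exact penalty function of [1], with the penalty parameter chosen as in [1, Lemma 5.3]. Assume, as is done there, that neither $P^m$ nor $P^M$ is feasible. By that lemma and [1, Proposition 5.2], solutions of $\dot P\in-\mathsf L\partial F(P)$ from $P^0$ stay feasible, and the minimum of $F$ under the load condition is $f^*$.

At almost every time, both $P$ and $F\circ P$ are differentiable and $\dot P=-\mathsf L\zeta$ for some $\zeta\in\partial F(P)$. Applying the subgradient inequality forward and backward in time gives $\frac d{dt}F(P)=-\zeta^\top\mathsf L\zeta$. By (1) and (2),

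$$f(P(t))-f^*\le e^{-2t/\chi}\,(f(P^0)-f^*).$$

The Laplacian-nonsmooth-gradient dynamics thus reaches a $(0,0,\varepsilon)$-solution in time $\frac\chi2\ln(1/\varepsilon)$, whatever the size of the network. By Theorem 5.5, the same task takes $\Theta(\chi\ln n)$ rounds in the worst case. •

### B. The relaxed problem

It is observed in [1, Remark 4.4] that the guaranteed rate of the center-free algorithm deteriorates with the upper curvature bound, whereas the continuous-time rate does not. The next result shows that this deterioration is unavoidable if marginal costs have to stay bounded.

*Corollary 6.2: (Optimality of the center-free iteration):* Let $n\ge\max\{n_0,\chi^2\}$ and $1\le\Lambda\le\kappa$. Consider rED instances with curvature in $[1,\kappa]$ and initial marginal costs in $[-1,1]$. Suppose an algorithm always meets the load, reduces the optimality gap by a factor $\varepsilon$, and ends with marginal costs in $[-\Lambda,\Lambda]$. On some strongly connected, weight-balanced digraph with $|\mathcal V|\le n$ and $\chi(\mathcal G)\le\chi$, it needs at least

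$$\frac\chi{5040}\min\Big\{\frac\kappa\Lambda\ln\frac1\varepsilon,\ \ln n\Big\}$$

rounds. For $\Lambda=1$, this is tight up to an absolute constant.

*Proof:* Given a block instance, run the algorithm on the costs $g_i=f_i+\frac{\kappa-1}2b_i^2$. Since $|\nabla g_i|\ge\kappa b_i$, the output satisfies (4a) with $\delta=\Lambda/\kappa$. It satisfies (5) with $E=g^\circ$. Theorem 5.5 with $\eta=0$ gives the bound.

For tightness, use Lemma 4.1 or collect all the data. In the latter case, the common marginal cost at the optimizer lies in $[-1,1]$, because otherwise every unit would move in the same direction from $P^0$. ■

### C. Undirected graphs

With two-way links, a unit can solve a small dispatch problem on behalf of others and send them the result. Local reallocation of this kind is used in [5]. We apply it with the weights $W$.

*Proposition 6.3: (Logarithmic dependence on the violation):* If $\mathcal G$ is undirected and $\delta\in(0,1]$, a $(\delta,0,\varepsilon)$-solution can be computed in $2\lceil2\chi\ln(3K/(\delta\varepsilon))\rceil$ rounds.

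*Proof:* Use $g$ and $\kappa$ from (7), and take $m=\lceil2\chi\ln(\kappa/\varepsilon)\rceil$ in Lemma 2.1. In $m$ rounds, unit $i$ learns the data of every $j$ with $W_{ij}>0$. It then finds the values $x_{ij}$ that solve

$$\text{minimize }\sum_jW_{ij}\,g_j(x_{ij})\quad\text{subject to}\quad\sum_jW_{ij}(x_{ij}-P_j^0)=0 .$$

In $m$ more rounds it returns $x_{ij}$ to unit $j$, which outputs $P_j=\sum_iW_{ij}x_{ij}$. The load is met because $W$ is doubly stochastic.

For fixed $i$, the numbers $\nabla g_j(x_{ij})$ share a common value. This value lies in $[-K,K]$, since otherwise the differences $x_{ij}-P_j^0$ would all have the same strict sign. Thus (8) and convexity give (4a).

Let $r=W(P^0-P^\circ)$. The choice $x_{ij}=P_j^\circ+r_i$ is feasible for the problem of unit $i$. Using convexity, $\nabla g(P^\circ)\in\operatorname{span}\{\mathbf 1\}$, $\mathbf 1^\top r=0$, and (2), we obtain

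$$g(P)\le\sum_{i,j}W_{ij}\,g_j(P_j^\circ+r_i)\le g^\circ+\frac\kappa2\|r\|^2\le g^\circ+\kappa\beta_m^2\,\big(g(P^0)-g^\circ\big).$$

Since $\kappa\beta_m^2\le\varepsilon$, this gives (5) with $E=g^\circ$. ■

## VII. Conclusions

In the parameter range of Theorem 5.5, we have determined the worst-case round complexity of economic dispatch over weight-balanced digraphs as a function of the network size, the condition number, the accuracy, and both constraint tolerances. When the load must be met exactly, the size-independent rate of the penalized Laplacian-gradient iteration is optimal up to a constant that depends only on $K$. Memory, large messages, randomization, and knowledge of the graph do not improve its order. Two-way links do.

The lower bound concerns the relative optimality gap on worst-case digraphs. We have not optimized its constants, and $n_0$ is very large. We leave open the optimal number of rounds on a given digraph and the complexity under an additive accuracy requirement.
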